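# The Stability Threshold for Asynchronous Tracking of Time-Varying Fixed Points in the Euclidean Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $N$ agents tracks the fixed point of a time-varying Euclidean contraction. Each update uses at most $k$ outdated variables, none more than $T$ steps old. This paper determines, up to absolute constants and for all $N$, $k$ and $T$, the largest contraction constant $L$ that guarantees a bounded tracking error. For long delays, the threshold has order $(kN)^{-1/4}$, whereas the maximum-norm theory requires $L<N^{-1/2}$. The condition $L<1/\sqrt{k+1}$ of Bernstein and Dall'Anese is shown to be insufficient in general. Under the stronger hypothesis that their proof uses, it can be relaxed to $L<1$. Below the threshold, a tracking bound is established, and its order is optimal when $k\ge\log_2N$.

## I. Introduction

Let $f^{(t)}$, $t\in\mathbb N$, be contractions with fixed points $\mathbf x^{(*,t)}$, and let each of $N$ agents be responsible for one block of the variable. The agents can follow $\mathbf x^{(*,t)}$ by running

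$$\mathbf x_i^{(t+1)}=\tilde f_i^{(t)}(\mathbf z_i^{(t)}),\qquad i=1,\dots,N. \tag{1}$$

Here $\tilde f^{(t)}$ approximates $f^{(t)}$, and $\mathbf z_i^{(t)}$ is the partly outdated copy of $\mathbf x^{(t)}$ available to agent $i$. The question studied in this paper is how small the $\ell_2$ contraction constant $L$ must be for (1) to track.

The classical theory of asynchronous iterations rests on weighted maximum norms [2]–[5]. Later work gives sharper rates [6], stability criteria based on a matrix of blockwise Lipschitz constants [7], and tracking under block diagonal dominance [8]. When only $L$ is known, the maximum-norm theory yields the condition $L<N^{-1/2}$. Euclidean analyses such as [9], [10] concern different algorithms, with random block selection and, in [9], damping. The tracking results of [11], [12] cover synchronous updates and random coordinate updates, respectively.

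The closest work is that of Bernstein and Dall'Anese [1], whose model is adopted here. Let $k$ bound the number of outdated blocks in an update, and let $T$ bound their age; these are $N_d$ and $T_d$ in [1]. Let $\sigma$ bound the drift of the fixed point, and $e_f$ the error in the map. Theorem 3 of [1] asserts that $L\sqrt{k+1}<1$ implies

$$\limsup_{t\to\infty}\|\mathbf x^{(t)}-\mathbf x^{(*,t)}\|_2\le\frac{e_f+\sigma(1+L\sqrt{k+1}\,T)}{1-L\sqrt{k+1}}. \tag{2}$$

Its proof takes the components $f_i^{(t)}$ to have Lipschitz constants $L_i$ with $\sum_iL_i^2=L^2$. This does not follow from contractivity, as $f(\mathbf x)=L\mathbf x$ shows. The assertion itself also fails: Section IV-A gives a divergent linear instance with five agents.

The correct threshold is governed by

$$\Gamma:=\begin{cases}\displaystyle\max_{r\ge1}\ \min\{N,T^r\}^{1/(r+1)},&k=1,\\[2mm] k+\sqrt\Xi,&k\ge2,\end{cases}\qquad \Xi:=\max_{k/2\le\ell\le k}(k-\ell+1)\min\Big\{N,\frac{TN^{1-1/\ell}}{k}\Big\}, \tag{3}$$

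where $r$ and $\ell$ are integers. The paper makes three contributions.

(i) The tracking error is bounded whenever $L\le1/(320\sqrt\Gamma)$, and it can diverge whenever $70/\sqrt\Gamma\le L<1$ (Theorems 2 and 4). Some special cases of the resulting threshold are listed below.

| Regime | Order of the threshold |
|---|---|
| $T\ge N$ | $(kN)^{-1/4}$ |
| $k\ge\max\{2,\log_2N\}$ | $(k^2+N\min\{k,T\})^{-1/4}$ |
| $k\ge2$ fixed | $\min\{N,TN^{1-1/k}\}^{-1/4}$ |
| $k=1$, $N\to\infty$ | $T^{-1/2}$ |

(ii) Under the condition in (i), the asymptotic error is $O\big(\sqrt Ne_f+\sigma(1+L\sqrt NT)\big)$. This order is optimal for $k\ge\log_2N$. A delay-independent condition with small constants is also given (Theorem 1).

(iii) Under the componentwise hypothesis implicit in [1], the factor $\sqrt{k+1}$ can be removed from both the condition and the bound (2) (Theorem 3).

The main difficulty is that different components of one Lipschitz map are evaluated at different points. It is handled by a chaining argument in the spirit of Dudley [13]. The divergent instances use Kirszbraun's extension theorem [14], Gilbert's greedy codes [15], and the sign-alignment idea of Chazan and Miranker [2].

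Section II states the model, and Section III proves the tracking bounds. Section IV gives the examples that establish their sharpness. Section V concludes, and the Appendix contains the lemmas.

## II. Tracking Model

Write $\mathbb R^m=\mathbb R^{m_1}\times\dots\times\mathbb R^{m_N}$, and let $\|\cdot\|$ be the Euclidean norm. For a set $I$ of agents, $\mathbf x_I$ collects the blocks $\mathbf x_i$ with $i\in I$.

**Assumption 1.** The set $\mathcal D=\mathcal D_1\times\dots\times\mathcal D_N$ is nonempty and closed. Each $f^{(t)}:\mathcal D\to\mathcal D$ is $L$-Lipschitz, where $0<L<1$.

**Assumption 2.** The fixed points satisfy $\|\mathbf x^{(*,t+1)}-\mathbf x^{(*,t)}\|\le\sigma$ for all $t$.

**Assumption 3.** The maps $\tilde f^{(t)}:\mathcal D\to\mathcal D$ satisfy $\|\tilde f^{(t)}(\mathbf x)-f^{(t)}(\mathbf x)\|\le e_f$ for all $t$ and all $\mathbf x\in\mathcal D$.

Iteration (1) starts from $\mathbf x^{(1)}\in\mathcal D$ and uses

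$$\mathbf z_i^{(t)}=\big(\mathbf x_j^{(t-d_{ij}^{(t)})}\big)_{j=1}^N,\qquad d_{ij}^{(t)}\in\{0,\dots,t-1\},\qquad d_{ii}^{(t)}=0.$$

If agent $i$ does not need block $j$, set $d_{ij}^{(t)}=0$.

**Assumption 4.** There are integers $T\ge1$ and $1\le k\le N-1$ such that all delays are at most $T$ and, for each $i$ and $t$, at most $k$ of the delays $d_{ij}^{(t)}$ are positive.

The *threshold* $L^*(N,k,T)$ is the supremum of the $L$ for which the tracking error

$$\mathbf y^{(t)}:=\mathbf x^{(t)}-\mathbf x^{(*,t)}$$

is bounded in every instance satisfying Assumptions 1–4.

**Remark 1.** The product form of $\mathcal D$ serves only to ensure that $\mathbf z_i^{(t)}\in\mathcal D$. Kirszbraun's theorem [14] states that an $L$-Lipschitz map from any subset of a Euclidean space into another Euclidean space has an $L$-Lipschitz extension to the whole space. We therefore regard $f^{(t)}$ as defined on all of $\mathbb R^m$.

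## III. Analysis of the Asynchronous Algorithm

### A. Delay-Independent Condition

For any integers $0\le d_j<t$,

$$\big\|\big(\mathbf x_j^{(*,t-d_j)}-\mathbf x_j^{(*,t)}\big)_{j=1}^N\big\|\le\sigma\max_jd_j. \tag{4}$$

Indeed, this vector is a sum of $\max_jd_j$ increments of the fixed point, each restricted to some of the blocks. For $t>T$, define

$$\hat{\mathbf z}_i^{(t)}:=\mathbf x^{(*,t)}+\big(\mathbf y_j^{(t-d_{ij}^{(t)})}\big)_{j=1}^N,\qquad \mathbf w_i^{(t)}:=f_i^{(t)}(\hat{\mathbf z}_i^{(t)})-f_i^{(t)}(\mathbf x^{(t)}).$$

By (4), $\|\hat{\mathbf z}_i^{(t)}-\mathbf z_i^{(t)}\|\le T\sigma$, and so

$$\|\mathbf x_i^{(t+1)}-f_i^{(t)}(\hat{\mathbf z}_i^{(t)})\|\le\beta:=e_f+LT\sigma. \tag{5}$$

Since $\|f^{(t)}(\mathbf x^{(t)})-\mathbf x^{(*,t+1)}\|\le L\|\mathbf y^{(t)}\|+\sigma$, every set $I$ of agents satisfies

$$\|\mathbf y_I^{(t+1)}\|\le L\|\mathbf y^{(t)}\|+\|\mathbf w_I^{(t)}\|+\sqrt{|I|}\,\beta+\sigma. \tag{6}$$

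The first result follows by controlling the whole error and its largest block together.

**Theorem 1.** *Let Assumptions 1–4 hold, and set $\omega:=(4kN)^{1/4}$. If $L(\sqrt k+\omega)<1$, then*

$$\limsup_{t\to\infty}\|\mathbf y^{(t)}\|\le\frac{\sqrt{2N}\,(e_f+LT\sigma)+\omega\sigma}{1-L(\sqrt k+\omega)}.$$

*Proof.* Let $a^{(t)}:=\max\{\|\mathbf y^{(t)}\|,\ \omega\max_i\|\mathbf y_i^{(t)}\|\}$ and $V:=\max_{0\le d\le T}a^{(t-d)}$. At most $k$ blocks are outdated, so

$$\|\hat{\mathbf z}_i^{(t)}-\mathbf x^{(t)}\|\le2\sqrt k\,V/\omega,\qquad \|\hat{\mathbf z}_i^{(t)}-\mathbf x^{(*,t)}\|\le V+\sqrt k\,V/\omega.$$

Use the first inequality in (6), and the second with (5). Since $\omega^2=2\sqrt{kN}$, this gives

$$\|\mathbf y^{(t+1)}\|\le L(1+\omega)V+\sqrt N\beta+\sigma,\qquad \omega\|\mathbf y_i^{(t+1)}\|\le L(\omega+\sqrt k)V+\omega(\beta+\sigma).$$

As $1\le\omega\le\sqrt{2N}$, we obtain $a^{(t+1)}\le L(\sqrt k+\omega)V+\sqrt{2N}\beta+\omega\sigma$. Lemma 1 in the Appendix completes the proof. ∎

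For $N=10^4$ and $k=1$, Theorem 1 allows $L=0.066$, against $L<0.01$ for the maximum-norm condition. With long delays, the example of Section IV-A diverges for every $L>0.1$.

### B. Sharp Condition

To capture the role of $T$, the error must be controlled on sets of agents of every size. Call $\psi:[1,\infty)\to(0,\infty)$ a *profile* if $\psi(s)$ is nondecreasing and $\psi(s)/s$ is nonincreasing. Each profile defines a norm

$$|\mathbf y|_\psi:=\max_{I\ne\emptyset}\ \|\mathbf y_I\|/\sqrt{\psi(|I|)}.$$

Put

$$\ell_0:=\min\{k,\max\{3,\lceil k/2\rceil\}\},\qquad b_\ell:=k-\ell+1,\qquad p_\ell(s):=\max\{1,ks^{1/\ell}/T\}.$$

Note that $\ell_0\ge k/2$ and $b_{\ell_0}\ge k/3$. The effect of the outdated blocks is described by the operator

$$(\mathcal S\psi)(s):=s\max_{\ell_0\le\ell\le k}b_\ell\,\frac{\psi(p_\ell(s))}{p_\ell(s)}. \tag{7}$$

This operator is subadditive and positively homogeneous. It maps $\psi(s)=s$ to a function bounded by $ks$.

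**Theorem 2.** *Let Assumptions 1–4 hold, and let $\Gamma$ be given by (3). If $L\le1/(320\sqrt\Gamma)$, then*

$$\limsup_{t\to\infty}\|\mathbf y^{(t)}\|\le8\sqrt N\,e_f+6\sigma\big(1+100L\sqrt N\,T\big). \tag{8}$$

*Proof.* Since $\sigma$ is only an upper bound, we may assume $\sigma>0$ and recover $\sigma=0$ as a limit. Set $\mu:=(68L)^2\le1/(22\Gamma)$. Lemma 3 in the Appendix provides a profile $\Phi\ge1$ such that

$$\mu\,\mathcal S\Phi\le\Phi\ \text{ on }[1,N],\qquad \Phi(N)\le\min\{2\Gamma,\ 1+2\mu NT\}.$$

Define the profile

$$\psi(s):=A\Phi(s)+\beta^2s,\qquad A:=\sigma^2+32L^2N\beta^2.$$

It has three properties for $1\le s\le N$.

- Since $\mu k\le\mu\Gamma\le1$, we have $\mu\mathcal S\psi\le\psi$. Equivalently, $34L\sqrt{(\mathcal S\psi)(s)}\le\frac12\sqrt{\psi(s)}$.
- Since $L^2\Phi(N)\le2L^2\Gamma\le1/32$, we have $L^2\psi(N)\le A/16\le\psi(s)/16$.
- Since $\psi(s)\ge\sigma^2+\beta^2s$, we have $\sigma+\sqrt s\,\beta\le\sqrt{2\psi(s)}$.

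Let $V:=\max_{0\le d\le T}|\mathbf y^{(t-d)}|_\psi$. Then $\|\mathbf y^{(t)}\|\le V\sqrt{\psi(N)}$, and the chaining estimate of Lemma 2 gives

$$\|\mathbf w_I^{(t)}\|\le34LV\sqrt{(\mathcal S\psi)(|I|)}.$$

Substituting these bounds into (6) and using the three properties yields

$$|\mathbf y^{(t+1)}|_\psi\le\tfrac34V+\sqrt2.$$

By Lemma 1, $\limsup_t\|\mathbf y^{(t)}\|\le4\sqrt{2\psi(N)}$. Finally,

$$\psi(N)\le\sigma^2\Phi(N)+2N\beta^2\le\sigma^2(1+2\mu NT)+2N\beta^2.$$

The limit superior is therefore at most $4\sqrt2\,\sigma(1+97L\sqrt{NT})+8\sqrt N(e_f+LT\sigma)$, which implies (8). ∎

### C. Componentwise Lipschitz Bounds

The next result concerns the setting to which the argument of [1] applies. There, the number of outdated blocks plays no role.

**Theorem 3.** *Let Assumptions 1–4 hold. Suppose that, for all $t$, the component $f_i^{(t)}$ is $L_i$-Lipschitz on $\mathcal D$ and $\|\tilde f_i^{(t)}-f_i^{(t)}\|\le\epsilon_i$ on $\mathcal D$. If $\sum_iL_i^2\le L^2$ and $\sum_i\epsilon_i^2\le e_f^2$, then, for every $L<1$ and every $k$,*

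$$\limsup_{t\to\infty}\|\mathbf y^{(t)}\|\le\frac{e_f+\sigma(1+LT)}{1-L}.$$

*Proof.* Let $a^{(t)}:=\max_i\|\mathbf z_i^{(t)}-\mathbf x^{(*,t)}\|$. Then

$$\|\mathbf x_j^{(t+1)}-\mathbf x_j^{(*,t)}\|\le\epsilon_j+L_ja^{(t)}. \tag{9}$$

For $t>T$ and $d=d_{ij}^{(t+1)}$, block $j$ of $\mathbf z_i^{(t+1)}-\mathbf x^{(*,t+1)}$ equals

$$\big(\mathbf x_j^{(t+1-d)}-\mathbf x_j^{(*,t-d)}\big)+\big(\mathbf x_j^{(*,t-d)}-\mathbf x_j^{(*,t+1)}\big).$$

Apply (9) to the first terms and (4) to the second terms. This gives

$$a^{(t+1)}\le e_f+L\max_{0\le d\le T}a^{(t-d)}+(T+1)\sigma.$$

By Lemma 1, $\limsup_ta^{(t)}\le(e_f+(T+1)\sigma)/(1-L)$. Inequality (9) also gives $\|\mathbf y^{(t+1)}\|\le\sigma+e_f+La^{(t)}$, and the claim follows. ∎

**Remark 2.** Maps as in Theorem 3 contract a weighted block-maximum norm, so stability alone is classical [4], [5]. What the theorem adds is a Euclidean error bound that coincides with the $\ell_\infty$ bound of [1, Theorem 2].

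## IV. Examples

In this section, all blocks are scalar and $\mathcal D=\mathbb R^N$. The unit vectors are $\mathbf u_i$, with indices taken modulo $N$, and $\mathbf 1_S$ is the indicator vector of $S$.

### A. A Linear Counterexample

Take $k=1$, $T=2N-2$, exact maps, and $\mathbf x^{(1)}=\mathbf 1$. For $q=1,2,\dots$, alternate the following steps.

- At time $2q-1$, use $f(\mathbf x)=(L/\sqrt N)(\mathbf 1^{\mathsf T}\mathbf x)\mathbf u_q$, without delays.
- At time $2q$, use $f_i(\mathbf x)=Lx_{i-1}$. Agent $i$ reads $x_{i-1}^{(2q')}$, where $q'\in\{1,\dots,q\}$ is the largest index congruent to $i-1$ modulo $N$. If there is no such index, it reads $x_{i-1}^{(1)}$.

All these maps are linear with norm $L$, so $\sigma=e_f=0$. Let $c_q:=x_q^{(2q)}$ for $q\ge1$, and $c_q:=1$ for $q\le0$. Then $c_1=L\sqrt N$ and

$$c_{q+1}=\frac{L^2}{\sqrt N}\,(c_q+\dots+c_{q-N+1}),\qquad q\ge1.$$

Hence $c_q\to\infty$ whenever $L>N^{-1/4}$. For $N=5$ and $L=0.7<1/\sqrt2$, the iterates are unbounded, although (2) predicts convergence to zero.

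### B. Divergence at the Threshold

Call $L<1$ *unstable* if there exist an $L$-Lipschitz map $f$ with $f(\mathbf 0)=\mathbf 0$, delays satisfying Assumption 4, and a sequence with $\|\mathbf x^{(t)}\|\to\infty$, such that $x_i^{(t+1)}=f_i(\mathbf z_i^{(t)})$ for all $i$ and all $t>T$.

Two constructions are needed. The first applies the idea of [2] to a Hadamard matrix.

**Proposition 1.** *If $\sqrt{2/(k+1)}\le L<1$, then $L$ is unstable.*

*Proof.* Choose a power of two $n$ with $(k+1)/2<n\le k+1$. Use $n$ agents and keep the others at zero. Let $H$ be an $n\times n$ Hadamard matrix, with its rows signed so that $H_{ii}=-1$, and put $f(\mathbf x)=LH\mathbf x/\sqrt n$.

Set $d_{ij}=0$ if $H_{ij}=-1$, and $d_{ij}=1$ otherwise. Start from $\mathbf x^{(t)}=(-1)^t\mathbf 1$ for $t\le T+1$. By induction, every term $H_{ij}x_j^{(t-d_{ij})}$ has sign $(-1)^{t+1}$. Thus

$$\min_i|x_i^{(t+1)}|\ge L\sqrt n\ \min_{j,\ d\in\{0,1\}}|x_j^{(t-d)}|,$$

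and $L\sqrt n>1$. ∎

The second construction arranges the agents in layers. Each layer uses delays to collect values that the preceding layer held at different times. The last layer is then compressed into the first. It also acts as a clock, which allows the map to be time-invariant.

**Proposition 2.** *Let $r,\tau,\delta,n_0,\dots,n_r$ be positive integers with the following properties.*

1. *We have $\tau\le T$ and $\delta\le k$, and $n_r\ge\tau$ is a power of two.*
2. *We have $\tau(n_0+\dots+n_{r-1})+n_r\le N$.*
3. *For $\alpha=1,\dots,r$, a set of $\tau n_{\alpha-1}$ elements has $n_\alpha$ subsets of size $k$ whose pairwise symmetric differences have size at least $\delta$.*

*Define $\kappa>0$ by $\kappa^{2(r+1)}=n_0/(\delta^rn_r)$. If $9\kappa\le L<1$, then $L$ is unstable.*

*Proof.* If $\kappa\sqrt\delta>1$, then $L>9/\sqrt k$ and Proposition 1 applies. Otherwise, put $a_\alpha:=(\kappa\sqrt\delta)^\alpha\le1$. The definition of $\kappa$ gives

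$$\kappa a_r\sqrt{n_r}=\sqrt{n_0}\ge1. \tag{10}$$

*Trajectory.* For $0\le\alpha<r$, layer $\alpha$ consists of $\tau$ groups of $n_\alpha$ agents, indexed modulo $\tau$. Group $t\bmod\tau$ is *active* at time $t$. Layer $r$ has $n_r$ agents, which are always active. Unused agents stay at zero.

Let $\mathbf h_0,\dots,\mathbf h_{\tau-1}$ be distinct rows of a Hadamard matrix of order $n_r$, and let $\xi_t:=(-2)^{\lfloor t/\tau\rfloor}$. Define $\mathbf x^{(t)}$ as follows. In layer $\alpha<r$, active agents hold $a_\alpha\xi_t$ and the others hold zero. Layer $r$ holds $a_r\xi_t\mathbf h_{t\bmod\tau}$. Clearly $\|\mathbf x^{(t)}\|\to\infty$.

*Delays.* Fix $t>T$. Each agent $j$ in a layer $\alpha<r$ was active at time $t-d_j$ for exactly one $d_j\in\{1,\dots,\tau\}$. Its current value is zero if $d_j<\tau$, and has the opposite sign if $d_j=\tau$. Therefore

$$|x_j^{(t-d_j)}-x_j^{(t)}|\ge a_\alpha|\xi_t|/2. \tag{11}$$

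For $\alpha\ge1$, call the $n_\alpha$ agents of layer $\alpha$ that are active at time $t+1$ *readers* at time $t$. Assign to them the $n_\alpha$ subsets of layer $\alpha-1$ given by property 3. A reader uses delay $d_j$ for each $j$ in its subset. All other delays are zero.

*Layers $1,\dots,r$.* For all $t>T$ and all readers $i$ at time $t$, prescribe

$$F(\mathbf 0)=\mathbf 0,\qquad F(\mathbf x^{(t)})=\mathbf 0,\qquad F(\mathbf z_i^{(t)})=x_i^{(t+1)}\mathbf u_i.$$

Consider a reader $i$ in layer $\alpha$. We claim that every other listed point is at distance at least $a_\alpha|\xi_t|/(2\kappa)$ from $\mathbf z_i^{(t)}$.

A point belonging to the same time differs from $\mathbf z_i^{(t)}$ in at least $\delta$ coordinates of layer $\alpha-1$. By (11), its distance is at least $\sqrt\delta\,a_{\alpha-1}|\xi_t|/2=a_\alpha|\xi_t|/(2\kappa)$.

For a point belonging to a time $t'\ne t$, compare the coordinates in layer $r$, which are never delayed. If $t'\not\equiv t\pmod\tau$, the two subvectors are orthogonal. Otherwise they are multiples of the same Hadamard row, and $|\xi_t-\xi_{t'}|\ge|\xi_t|/2$. In both cases, and also for the origin, the distance is at least $a_r\sqrt{n_r}|\xi_t|/2$. By (10), this is at least $a_\alpha|\xi_t|/(2\kappa)$, which proves the claim.

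Since $\|F(\mathbf z_i^{(t)})\|\le2a_\alpha|\xi_t|$, any two distinct listed points satisfy $\|F(\mathbf z)\|\le4\kappa\|\mathbf z-\mathbf z'\|$. Hence $F$ is $8\kappa$-Lipschitz on the list. Extend it by Kirszbraun's theorem to a map from $\mathbb R^N$ into the coordinate subspace of layers $1,\dots,r$.

*Layer $0$.* Put $\gamma_p=1$ for $0\le p<\tau-1$, and $\gamma_{\tau-1}=-2$. Let $B$ be the linear map that sends $\mathbf h_p$, placed on layer $r$, to $\gamma_p/a_r$ times the indicator of group $p+1$ of layer $0$. Let $B$ vanish on the orthogonal complement of these vectors. The images are mutually orthogonal, so (10) gives $\|B\|\le2\kappa$. Moreover, $B\mathbf x^{(t)}$ is the layer-$0$ part of $\mathbf x^{(t+1)}$.

The ranges of $F$ and $B$ are orthogonal. Thus $f:=F+B$ has Lipschitz constant at most $\sqrt{68}\,\kappa\le L$. By construction, $f(\mathbf 0)=\mathbf 0$ and $x_i^{(t+1)}=f_i(\mathbf z_i^{(t)})$ for every agent $i$ and every $t>T$. ∎

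Suitable choices of the parameters give the converse to Theorem 2.

**Theorem 4.** *Suppose that $70/\sqrt\Gamma\le L<1$. For every $\sigma>0$, there is an instance satisfying Assumptions 1–4 with $e_f=0$, in which $f^{(t)}$ is the same map for all $t>T$ and $\|\mathbf y^{(t)}\|\to\infty$.*

*Proof.* It suffices to show that $L$ is unstable. Indeed, for $t\le T$, let $f^{(t)}$ be the constant map with value $\mathbf x^{(t+1)}$, and let $f^{(t)}=f$ afterwards. The fixed point moves only finitely often. Rescaling the trajectory by $\epsilon$, and the maps to $\epsilon f^{(t)}(\cdot/\epsilon)$, makes the drift at most $\sigma$ for small $\epsilon$. Note also that the hypothesis forces $\Gamma>4900$.

*Case $k=1$.* Let $r$ attain the maximum in (3), and put $\nu:=\min\{N^{1/r},T\}$. Then $\Gamma=\nu^{r/(r+1)}\le\nu$. Choose a power of two $\tau\in(\nu/6,\nu/3]$, so that $2\le\tau\le T$.

Apply Proposition 2 with $n_\alpha=\tau^\alpha$, $\delta=1$, and singleton subsets. The construction uses at most $3\tau^r\le\nu^r\le N$ agents. Also $\kappa^{-2}=\tau^{r/(r+1)}\ge\Gamma/6$, so $9\kappa\le L$.

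*Case $k\ge2$.* If $\Xi\le64k^2$, then $\Gamma\le9k$ and Proposition 1 applies. Otherwise $\Gamma\le\frac98\sqrt\Xi$, and $\Xi\le kN$ gives $k<N/64$.

Let $\ell$ attain the maximum defining $\Xi$. Choose a power of two $n_1\in(N/64,N/32]$, and set

$$r=1,\quad \delta=k-\ell+1,\quad q=\lceil4n_1^{1/\ell}\rceil,\quad v=kq,\quad \tau=\min\{T,v,n_1\},\quad n_0=\lceil v/\tau\rceil.$$

Then $v\le\tau n_0\le2v$, and Lemma 4 supplies the subsets required by property 3. By the arithmetic–geometric mean inequality,

$$v\le5kn_1^{1/\ell}\le10\ell n_1^{1/\ell}\le10(n_1+k)\le20n_1.$$

The construction therefore uses at most $2v+n_1\le21n_1+20k\le N$ agents. The same bounds on $v$ give

$$\kappa^{-4}=\frac{\delta n_1}{n_0}\ge\frac{\delta n_1\tau}{2v}\ge\frac{\delta N}{2560}\min\Big\{1,\frac{T}{kN^{1/\ell}}\Big\}=\frac{\Xi}{2560}.$$

Hence $\kappa^2\le57/\Gamma$ and $9\kappa\le70/\sqrt\Gamma\le L$. Proposition 2 applies. ∎

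**Corollary 1.** *For all $N\ge2$, $1\le k\le N-1$ and $T\ge1$,*

$$\frac1{320\sqrt\Gamma}\le L^*(N,k,T)\le\frac{70}{\sqrt\Gamma}.$$

*In particular, the table of Section I holds. Its implied constants are absolute, except in the third row, where they depend on $k$.*

*Proof.* The bounds follow from Theorems 2 and 4, together with $L^*\le1$. It remains to evaluate $\Gamma$ in the four regimes.

Suppose $T\ge N$. If $k=1$, then $\Gamma=\sqrt N$. If $k\ge2$, take $\ell=\lceil k/2\rceil$. Then $kN^{1/\ell}\le2(N+\ell)\le4N$, so $kN/8\le\Xi\le kN$.

If $k\ge\max\{2,\log_2N\}$, then $1\le N^{1/\ell}\le4$ throughout (3), so $\Xi$ has order $N\min\{k,T\}$.

For fixed $k\ge2$, the term $\ell=k$ determines $\Xi$ within a factor $k$.

For $k=1$ and fixed $T$, $\Gamma\to T$ as $N\to\infty$. ∎

**Remark 3.** With one outdated block, a condition independent of the network size exists, although it depends on $T$. With two outdated blocks, none exists: even for $T=1$, the threshold has order $N^{-1/8}$.

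### C. Size of the Tracking Error

The factors $\sqrt N$ in (8) cannot be removed, however small $L$ is.

**Proposition 3.** *Let $0<L<1$.*

*(a) For all $N$, $k$ and $T$, some instance with $\sigma=0$ has $\limsup_t\|\mathbf y^{(t)}\|=\sqrt Ne_f$.*

*(b) If $N\ge512$ and $k\ge\log_2N$, some instance with $e_f=0$ has $\limsup_t\|\mathbf y^{(t)}\|\ge\sigma\max\{1,L\sqrt NT/12\}$.*

*Proof.* (a) Take $f=0$. Let $\tilde f(e_f\mathbf u_{i-1})=e_f\mathbf u_i$ for every $i$, and $\tilde f=0$ elsewhere. Start at $e_f\mathbf 1$. At even times, agent $i$ reads agent $i-1$ with delay one; all other delays are zero. The iterates alternate between $e_f\mathbf 1$ and $\mathbf 0$.

(b) Let $k':=\lceil\log_2N\rceil\le k$, and let $J$ be a set of $v=16k'\le N/2$ agents. Apply Lemma 4 with $k'$ in place of $k$, $q=16$ and $\ell=\lceil k'/2\rceil$. It gives sets $S_i\subset J$, one for each $i\notin J$, of size $k'$ and with pairwise symmetric differences of size at least $k'$.

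The points $\mathbf p_i:=-\sigma(\mathbf 1_J+T\mathbf 1_{S_i})/\sqrt v\in\mathbb R^J$ are at distance at least $T\sigma/4$ from each other and from the origin. By Kirszbraun's theorem, there is an $L$-Lipschitz map $F$, with values supported outside $J$, such that $F(\mathbf 0)=\mathbf 0$ and $F(\mathbf p_i)=LT\sigma\mathbf u_i/8$. Put

$$\mathbf x^{(*,t)}=\sigma t\,\mathbf 1_J/\sqrt v,\qquad f^{(t)}(\mathbf x)=\mathbf x^{(*,t)}+F(\mathbf x_J-\mathbf x_J^{(*,t)}).$$

For $t\ge2$, we have $\mathbf x_J^{(t)}=\mathbf x_J^{(*,t-1)}$, so $\|\mathbf y_J^{(t)}\|=\sigma$. For $t\ge T+2$, let each agent $i\notin J$ read $S_i$ with delay $T$. It then evaluates $F$ at $\mathbf p_i$. Each of these at least $N/2$ agents thus incurs the error $LT\sigma/8$. ∎

## V. Conclusion

The largest Euclidean contraction constant that guarantees asynchronous tracking has order $\Gamma^{-1/2}$, for every network size, delay bound and number of outdated variables. This replaces the condition of [1, Theorem 3], while the componentwise hypothesis behind that theorem needs only $L<1$.

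Two quantitative questions remain open. The constants in Corollary 1 are far apart, and the drift coefficient in (8) is not claimed to be optimal for $k<\log_2N$. In addition, the divergent instances use worst-case delays and general contractions. Gradient maps, sparse dependency graphs or random packet drops may admit larger thresholds.

## Appendix

The first lemma is a form of [1, Lemma 1].

**Lemma 1.** *Let $a^{(t)}\ge0$, $b\ge0$ and $0<\theta<1$. If $a^{(t+1)}\le b+\theta\max_{0\le d\le T}a^{(t-d)}$ for all $t>T$, then $\limsup_ta^{(t)}\le b/(1-\theta)$.*

*Proof.* The positive part of $a^{(t)}-b/(1-\theta)$ satisfies the same inequality with $b=0$. Its maximum over $T+1$ consecutive times therefore shrinks by at least the factor $\theta$ every $T+1$ steps. ∎

**Lemma 2.** *Let $\psi$ be a profile, let $t>T$, and put $V:=\max_{0\le d\le T}|\mathbf y^{(t-d)}|_\psi$. Every set $I$ of $s\ge1$ agents satisfies*

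$$\|\mathbf w_I^{(t)}\|\le34LV\sqrt{(\mathcal S\psi)(s)}.$$

*Proof.* Write $f=f^{(t)}$. For any points $\mathbf a_i,\mathbf a_i'$, grouping the agents that share a pair gives

$$\sum_{i\in I}\|f_i(\mathbf a_i)-f_i(\mathbf a_i')\|^2\le L^2\sum_{\text{distinct pairs }(\mathbf a,\mathbf a')}\|\mathbf a-\mathbf a'\|^2. \tag{12}$$

Call the sum on the right the *cost* of the family of pairs. We join $\mathbf x^{(t)}$ to each $\hat{\mathbf z}_i^{(t)}$ by a chain whose long links are shared by many agents.

*Step 1: Atoms.* An *atom* is a pair $(j,d)$ with $1\le j\le N$ and $1\le d\le T$. Its vector is $\mathbf y_j^{(t-d)}-\mathbf y_j^{(t)}$, placed in block $j$. Its *energy* is the squared norm of this vector, and the energy of a set of atoms is the sum of their energies.

Each $\hat{\mathbf z}_i^{(t)}$ equals $\mathbf x^{(t)}$ plus the vectors of a set $S_i$ of at most $k$ atoms. These vectors lie in different blocks, so they are orthogonal.

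Put $h_\ell:=ks^{1/\ell}$ and $\rho^2:=8V^2(\mathcal S\psi)(s)/s$. For $\ell_0\le\ell\le k$, we claim that

$$\text{every set of at most }h_\ell\text{ atoms has energy at most }h_\ell\rho^2/b_\ell. \tag{13}$$

Suppose the set has $c_d$ atoms with delay $d$, and write $p=p_\ell(s)$. Since $\psi$ is a profile, the energy is at most

$$4V^2\sum_{d:\,c_d\ge1}\psi(c_d)\le4V^2\psi(p)\sum_{d:\,c_d\ge1}\max\{1,c_d/p\}.$$

If $p=1$, the last sum is at most $h_\ell$. Otherwise $p=h_\ell/T$, and it is at most $T+h_\ell/p=2h_\ell/p$. The energy is thus at most $8V^2h_\ell\psi(p)/p$, and (7) gives (13).

Let $\nu:=s^{1/\ell_0}$, so that $h_{\ell_0}/b_{\ell_0}\le3\nu$. If $\nu\le6$, then $|S_i|\le k\le h_{\ell_0}$ and (13) show that each $S_i$ has energy at most $18\rho^2$. In that case $\|\mathbf w_I^{(t)}\|\le L\rho\sqrt{18s}$, which suffices. Assume from now on that $\nu>6$.

*Step 2: Chains.* Call an atom *$\ell$-heavy* if its energy exceeds $12\rho^2/b_\ell$. There are at most $h_\ell/12$ such atoms. Otherwise, $\lfloor h_\ell/12\rfloor+1\le h_\ell$ of them would violate (13). By (13) again, their total energy is at most $h_\ell\rho^2/b_\ell$.

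Order all atoms by nonincreasing energy, breaking ties once and for all. Let $S_i^{\ell_0}$ consist of the $\ell_0$-heavy atoms among the first $\ell_0$ atoms of $S_i$. For $\ell_0<\ell\le k$, let $S_i^\ell$ consist of the first $\ell$ atoms of $S_i$ if these exist and are all $\ell$-heavy. Otherwise, let $S_i^\ell=S_i^{\ell-1}$.

The heaviness thresholds increase with $\ell$. Hence, whenever $S_i^\ell\ne S_i^{\ell-1}$, the set $S_i^{\ell-1}$ is $S_i^\ell$ without its last atom. Adding to $\mathbf x^{(t)}$ the vectors of the sets

$$\emptyset\subset S_i^{\ell_0}\subset\dots\subset S_i^k\subset S_i$$

defines the chain of agent $i$.

*Step 3: The first link.* This link is determined by a set of at most $\ell_0$ atoms, all $\ell_0$-heavy, and its squared length is the energy of that set. There are at most $k\nu/12\le\ell_0\nu/6$ such atoms. The number of sets containing a given one is at most

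$$\sum_{j=0}^{\ell_0-1}\frac{(\ell_0\nu/6)^j}{j!}\le(\nu/6)^{\ell_0-1}\mathrm e^{\ell_0}\le\mathrm e\,\nu^{\ell_0-1}.$$

The total energy of these atoms is at most $3\nu\rho^2$. The cost is therefore at most $3\mathrm e\,\nu^{\ell_0}\rho^2\le9s\rho^2$.

*Step 4: The intermediate links.* These occur only for $\ell>\ell_0$, which forces $\ell\ge4$. A nontrivial link is determined by a set of $\ell$ atoms, all $\ell$-heavy. Its squared length is at most $1/\ell$ times the energy of that set. Each $\ell$-heavy atom belongs to at most $(h_\ell/12)^{\ell-1}/(\ell-1)!$ such sets. Using $k\le2\ell$ and $\ell!\ge(\ell/\mathrm e)^\ell$, the cost at level $\ell$ is at most

$$\frac{(h_\ell/12)^{\ell-1}}{\ell!}\,h_\ell\rho^2=12\,\frac{(k/12)^\ell}{\ell!}\,s\rho^2\le12\cdot2^{-\ell}s\rho^2.$$

*Step 5: The last link.* If $|S_i^k|<\ell_0$, no remaining atom of $S_i$ is $\ell_0$-heavy. The remaining energy is then at most $12k\rho^2/b_{\ell_0}\le36\rho^2$. If $|S_i^k|=\ell-1$ with $\ell_0<\ell\le k$, at most $b_\ell$ atoms remain and none is $\ell$-heavy. Their energy is at most $12\rho^2$. If $|S_i^k|=k$, nothing remains. The cost is thus at most $36s\rho^2$.

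Combining Steps 3–5 with (12) and the triangle inequality gives

$$\|\mathbf w_I^{(t)}\|\le L\sqrt s\,\rho\Big(3+\sqrt{12}\sum_{\ell\ge4}2^{-\ell/2}+6\Big)\le12L\sqrt s\,\rho.$$

The lemma follows because $12\sqrt8<34$. ∎

**Lemma 3.** *If $0<\mu\le1/(22\Gamma)$, there is a profile $\Phi\ge1$ such that $\mu\mathcal S\Phi\le\Phi$ on $[1,N]$ and $\Phi(N)\le\min\{2\Gamma,1+2\mu NT\}$.*

*Proof.* Suppose first that $k=1$. Then

$$(\mathcal S\psi)(s)=\min\{s,T\}\,\psi(\max\{1,s/T\}).$$

This operator is linear, and it maps $g_r(s):=\min\{s,T^r\}$ to $g_{r+1}$. Hence the profile $\Phi:=\sum_{r\ge0}\mu^rg_r$ satisfies $\mu\mathcal S\Phi=\Phi-1$. The bounds on $\Phi(N)$ follow from $g_0=1$ and $g_r(N)\le\min\{\Gamma^{r+1},N\}$.

Now let $k\ge2$, and consider the profile

$$X(s):=(\mathcal S1)(s)=\max_{\ell_0\le\ell\le k}b_\ell\min\{s,Ts^{1-1/\ell}/k\}.$$

It satisfies $X(1)\le k$, $X(s)\le Ts^{1-1/k}$ and $X(N)\le\Xi\le\Gamma^2$. We claim that

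$$X(p)\le11\Gamma\qquad\text{for }p=p_\ell(N),\quad\ell_0\le\ell\le k. \tag{14}$$

This is clear if $p=1$, so let $p=kN^{1/\ell}/T$. If $k=2$, then $\ell=2$ and

$$X(p)\le T\sqrt p=2\sqrt{N/p}=2\sqrt{X(N)}\le2\Gamma.$$

If $k\ge3$, then $\ell\ge\ell_0\ge3$. The term $\ell_0$ in $X(N)$ gives $\Xi\ge N^{2/3}/3$. By the arithmetic–geometric mean inequality,

$$X(p)\le Tp\le2\ell N^{1/\ell}\le2(3N^{1/3}+\ell-3)\le6\sqrt{3\Xi}+2k\le11\Gamma.$$

This proves (14).

Both $X$ and $p_\ell$ are nondecreasing, so (7) and (14) give $\mathcal SX\le11\Gamma X$ on $[1,N]$. Take $\Phi:=1+2\mu X$. On $[1,N]$,

$$\mu\mathcal S\Phi\le\mu(1+22\mu\Gamma)X\le2\mu X\le\Phi.$$

The bounds on $\Phi(N)$ follow from $X(N)\le\min\{\Gamma^2,NT\}$. ∎

The last lemma is Gilbert's construction [15].

**Lemma 4.** *Let $k,\ell,q$ be positive integers with $k/2\le\ell\le k$. A set of $kq$ elements has at least $(q/4)^\ell$ subsets of size $k$ whose pairwise symmetric differences have size at least $2(k-\ell+1)$.*

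*Proof.* A word in $\{1,\dots,q\}^k$ agrees in at least $\ell$ positions with at most $\binom k\ell q^{k-\ell}\le4^\ell q^{k-\ell}$ words. Greedy selection therefore yields at least $(q/4)^\ell$ words, any two of which differ in at least $k-\ell+1$ positions. Identify each word $c$ with the set $\{(j,c_j):1\le j\le k\}$. ∎
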